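# Chaos Freezes Sharpness: Weakly Noisy Gradient Descent Beyond the Edge of Stability in Slow–Fast Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Oscillations of gradient descent are believed to push the sharpness back to $2/\eta$, where $\eta$ is the step size. On the degree-4 model of Zhu et al. (2023), this happens even when the oscillation is chaotic. We show that progressive sharpening destroys this behavior above a second threshold.

We add a sharpening force and very weak label noise to that model, and take $\eta$ small. If the initial sharpness is below approximately $2.72/\eta$, a weak force still lets training return to near $2/\eta$. If it lies between this threshold and approximately $3.20/\eta$, every weak positive force prevents the return for exponentially many steps. When the initial oscillation is chaotic on a single band, the sharpness stays at its initial value.

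This follows from a general law for weakly noisy slow–fast systems whose fast coordinates follow an analytic family of S-unimodal maps. In the limit, the sharpness can move only in a direction that no invariant measure on the attractor opposes, so one unstable periodic orbit can stop it. The law holds for any number of fast coordinates and almost every choice of their curvatures. The noise need only be subexponentially small, and this condition cannot be dropped.

## 1 Introduction

Two effects compete in full-batch training. Progressive sharpening raises the top eigenvalue of the Hessian, and once it exceeds $2/\eta$, oscillations lower it (Cohen et al., 2021; Damian et al., 2023).

Zhu et al. (2023) isolated the second effect in the objective $\frac14(1-x^2y^2)^2$. They proved that trajectories from a local region end just below $2/\eta$, a property they call sharpness concentration. From sharper initializations they observed chaos, followed by a slow descent through a bifurcation diagram that again ends at the edge. This suggests that oscillation of any kind is a restoring force, and that training returns to $2/\eta$ whenever sharpening is weak.

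We show that this picture fails in the chaotic regime. Arbitrarily close to a chaotic sharpness value there are narrow periodic windows. Their attracting cycles can imitate any oscillation pattern on the chaotic attractor, including patterns that barely reduce the sharpness. A slowly moving trajectory is captured by such a window, and the sharpening force then pushes it back. These windows accumulate at the starting point, so they act like static friction.

### 1.1 Our Results

We study $\frac14(1-x^2y^2)^2-\frac A2\log x$, where the second term produces progressive sharpening at rate $A$. Sharpness is measured on the floor $xy=1$ of the valley and is written $2s/\eta$. Two explicit constants appear, $s_b\approx1.361$ and $s_*\approx1.598$.

**Theorem 1.1 (Second Threshold, Informal).** *Fix $s_0\in(1,s_*)$. Let $\eta$ be small and let the label noise be small but at least $e^{-o(\eta^{-2})}$. With high probability:*

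- *If $A=0$, the sharpness comes down to the edge.*
- *If $s_0<s_b$ and $A>0$ is small, it comes down to near the edge and stays there.*
- *If $s_0\ge s_b$, then for every fixed $A\in(0,0.19)$ we have $s_t\ge s_b-o(1)$ for $e^{\Omega(\eta^{-2})}$ steps.*

**Theorem 1.2 (Unanimity, Informal).** *Consider a weakly noisy slow–fast system with $n$ fast coordinates. Suppose coordinate $i$ follows the map $f_{\lambda_is}$ from a nontrivial analytic S-unimodal family. For almost every $\lambda$, and for every $\lambda$ if $n=1$, the limiting path of $s$ moves only in a direction that no invariant measure on the attractors opposes.*

Theorem 1.2 covers models with many sharp directions and an arbitrary smooth slow subnetwork. With one sharp direction, and a suitable range of forces, we also identify the motion of the slow weights. It is the constrained gradient flow known from the edge of stability, but on a different level set of the sharpness (Corollary 3.2).

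Section 3 gives the precise statements, Section 4 explains their limits, and Appendix A contains the proofs.

### 1.2 Related Works

**Convergence at the edge.** The analysis of Zhu et al. (2023) has been extended to scalar networks (Kreisler et al., 2023), other product losses (Song and Yun, 2023; Gan, 2026) and manifolds of minima (MacDonald et al., 2025). The balance between sharpening and oscillation is described by constrained or central flows (Damian et al., 2023; Cohen et al., 2025; Berthier, 2026). These flows are derived for small oscillations near $2/\eta$.

**Chaos in gradient descent.** Chen et al. (2024), Liang and Montúfar (2025) and Hofmann (2026) study chaos in cubic maps and factorization problems. Our question is how the sharpness evolves while the chaos lasts.

**Averaging.** If the fast dynamics is uniformly hyperbolic, the slow velocity is an average against the physical measure (Kifer, 2009). Korepanov et al. (2017) prove this for unimodal maps along Collet–Eckmann parameters, without feedback from the slow variable. We find that with feedback, the velocity at a chaotic parameter can vanish whatever that average is.

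The closest precedent we know is numerical. Melby et al. (2000) saw a self-adjusting logistic map settle in periodic windows. Among our tools, the approximation of unstable cycles by attracting ones is close to Thunberg (2001). Our capture estimate extends the standard escape bound from an expanding repeller (see Shen, 2013, Proposition 2.5) to coupled systems. The obstruction in Section 4 is a form of delayed bifurcation (Baesens, 1991; Itin, 2026).

## 2 Preliminaries and Notations

### 2.1 The Degree-4 Model with a Sharpening Force

For $A\ge0$ and $x,y>0$, let
$$\mathcal L_A(x,y)=\tfrac14(1-x^2y^2)^2-\tfrac A2\log x .$$
The first term is a 4-layer scalar network with coupled entries. Under gradient flow on $\mathcal L_A$, the quantity $x^2-y^2$ grows at rate $A$.

At step $t$ we replace the label $1$ by $1+\xi_t$, where the $\xi_t$ are independent and uniform on $[-\sigma,\sigma]$. With $r_t=1+\xi_t-x_t^2y_t^2$, the update is
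$$x_{t+1}=x_t+\eta x_ty_t^2r_t+\frac{\eta A}{2x_t},\qquad y_{t+1}=y_t+\eta x_t^2y_tr_t. \tag{1}$$

### 2.2 Reparameterization and the Frozen Map

Put $d=xy$, $s=\eta x^2$ and $\epsilon=\eta^2$. At the floor point $(x,1/x)$, the first term of $\mathcal L_A$ has sharpness $2s/\eta+2\eta/s$. Thus $s=1$ is the edge of stability. With $\Gamma=A/2+d^2r$, update (1) becomes
$$d'=d(1+sr)(1+\epsilon\Gamma/s),\qquad s'=s(1+\epsilon\Gamma/s)^2 .$$
On compact sets,
$$d'=f_s(d)+sd\xi+O(\epsilon),\qquad s'=s+\epsilon\big[A+2d^2(1-d^2)+O(\sigma+\epsilon)\big], \tag{2}$$
where $f_s(d)=d+sd(1-d^2)$ is the *frozen map*. Its positive critical point is $c_s=\sqrt{(1+s)/(3s)}$. It maps $(0,\sqrt{1+1/s})$ into itself exactly when
$$s<s_*:=\tfrac{3\sqrt3}{2}-1 .$$

We will need a trapping interval. Fix $s_1\in(1,s_*)$ and $d_0\in(0,5/4]$. Choose $a,b$ with
$$\max\{5/4,f_{s_1}(c_{s_1})\}<b<\sqrt{1+1/s_1},\qquad 0<a<\min\{d_0,1/2,f_{s_1}(b)\}.$$
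Then $I=[a,b]$ satisfies $f_s(I)\subset\operatorname{int}I$ for $0<s\le s_1$. The lower bound follows from concavity, since $f_s(a)>a$ and $f_s(b)\ge f_{s_1}(b)$. For the upper bound, $f_s(c_s)$ increases with $s$ when $s\ge1/2$. When $s\le1/2$, we have $f_s\le1$ on $[0,1]$ and $f_s(d)<d$ for $d>1$.

### 2.3 Facts about Unimodal Maps

An interval map is *S-unimodal* if it has a single, nondegenerate critical point $c$, has negative Schwarzian derivative, and sends both endpoints to a repelling fixed endpoint. We use two types of such maps.

- $f$ is *hyperbolic* if it has a cycle whose multiplier has modulus less than one. Its attractor is that cycle.
- $f$ is *chaotic* if there are $q\ge1$ and a compact interval $J$, with $c\in\operatorname{int}J$ and $f^q(J)=J$, such that every nondegenerate subinterval of $J$ covers $J$ under some iterate of $f^q$. Its attractor is $\bigcup_{i<q}f^i(J)$.

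A *nontrivial family* $(f_u)_{u\in\mathcal U}$, with $\mathcal U\subset(0,\infty)$ an open interval, is an analytic family of S-unimodal maps that contains two combinatorially inequivalent maps. The frozen maps with $\mathcal U=(0,s_*)$ form one.

Write $\mathcal M(u)$ for the invariant probability measures on the attractor of $f_u$. If $f_u$ is hyperbolic, the only such measure is denoted $\mu_u$. We use three known results.

**(F1)** (Singer, Guckenheimer, Mañé; see de Melo and van Strien, 1993.) An S-unimodal map has at most one non-repelling cycle, and its immediate basin contains $c$. A map that has no such cycle and is not infinitely renormalizable is chaotic. All cycles of a chaotic map are repelling. For a hyperbolic map the basin has full measure, and orbits that avoid an open set containing $c$ and the cycle are uniformly expanding.

**(F2)** (Kozlovski, 2003; Avila et al., 2003; Avila and Moreira, 2003.) In a nontrivial family, hyperbolic parameters are open and dense, and almost every parameter is hyperbolic or chaotic. The normalization to even maps in the last two papers is achieved by an analytic change of coordinate; see Remark 3.2 of Avila and Moreira.

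**(F3)** (Blokh, 1983; Sigmund, 1974.) For a chaotic map, the uniform measures on cycles that meet $\operatorname{int}J$ are weakly dense in $\mathcal M(u)$.

## 3 Dynamics of Gradient Descent in the Chaotic Regime

### 3.1 The Velocity of an Oscillation Pattern

Let $\phi(d)=d^2(1-d^2)^2$. Expanding the square gives
$$2d^2(1-d^2)=-s\phi(d)+\big(f_s(d)^2-d^2\big)/s. \tag{3}$$
By (2), if $d_t$ is distributed according to an invariant measure $\nu$ of $f_s$, then $s$ moves on the time scale $1/\epsilon$ with velocity
$$v(\nu)=A-s\int\phi\,d\nu .$$

The fixed point $d=1$ has multiplier $1-2s$ and velocity $A$. For $s>1$ there is also a 2-cycle $d_-<1<d_+$, with $d_+d_-=1/s$ and $d_+^2+d_-^2=1+1/s$. On this cycle $\phi=(d_+-d_-)^2/s^2=(s-1)/s^3$. Hence
$$v(\text{fixed point})=A,\qquad v(\text{2-cycle})=A-\frac{s-1}{s^2}. \tag{4}$$

For a chaotic map both orbits are unstable, so one might expect them to be irrelevant. We will see that together they can hold $s$ in place.

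### 3.2 A Second Threshold for the Degree-4 Model

Since $f_s(d)-1=(d-1)(1-sd(1+d))$, for $s\ge1$ the fixed point has one other positive preimage $e_s<c_s$. We have $f_1^2(c_1)>e_1$, while $f_{s_*}^2(c_{s_*})=0$. Define
$$s_b=\min\{s\ge1:\ f_s^2(c_s)=e_s\}\approx1.361,\qquad A_b=\frac{s_b-1}{s_b^2}\approx0.195 .$$

**Definition 1 (One-Band Chaos).** Let $\mathcal E$ be the set of $s\in[s_b,s_*)$ for which $f_s$ is chaotic and its attractor contains $1$.

For the logistic family, the corresponding set has positive measure (Jakobson, 1981). We need only the following.

**Lemma 1.** *The set $\mathcal E$ contains $s_b$ and accumulates at $s_*$. For $s\in\mathcal E$, the attractor also contains the 2-cycle.*

*Proof.* If the critical orbit lands on the repelling point $1$, then $f_s$ is chaotic by (F1), and its attractor contains $1$. This happens at $s_b$.

Now let $s\in(s_b,s_*)$. Points of $(0,1)$ increase under $f_s$ until they reach $[1,\infty)$, so $f_s^j(c_s)\ge1$ for some $j\ge2$. The same iterate vanishes at $s_*$. Hence it equals $1$ at some parameter in $[s,s_*)$.

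Finally, the component of the attractor that contains $1$ is an invariant interval containing some $f_s^i(J)$. It therefore contains $J$, the point $f_s(c_s)$, and $d_+\in[1,f_s(c_s)]$. ∎

**Definition 2.** A statement holds *overwhelmingly* if there is $\beta>0$ with the following property. Whenever $\epsilon\le\beta$ and $e^{-\beta/\epsilon}\le\sigma\le\beta$, the statement holds over the time horizon $t\le e^{\beta/\epsilon}$ with probability at least $1-e^{-\beta/\epsilon}$.

The constant $\beta$, and constants named $C$, may depend on all fixed data but not on $\epsilon$ or $\sigma$.

**Theorem 3.1 (Second Threshold).** *Fix $s_0\in(1,s_*)$, $d_0\in(0,5/4]$ and $\gamma>0$. Run (1) from $x_0=\sqrt{s_0/\eta}$ and $y_0=d_0/x_0$.*

*(a) If $A=0$, then overwhelmingly $s_t\le1+\gamma$ for some $t\le C\eta^{-4}$.*

*(b) If $s_0<s_b$, there is $A_0>0$ such that for each $A\in(0,A_0)$, overwhelmingly $|s_t-1|\le\gamma$ for all $t\ge C\eta^{-2}$.*

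*(c) If $s_0\ge s_b$, let $\underline s=\sup(\mathcal E\cap[s_b,s_0])$ and $\overline s=\inf(\mathcal E\cap[s_0,s_*))$. For each $A\in(0,A_b)$, overwhelmingly*
$$\underline s-\gamma\le s_t\le\overline s+\gamma\quad\text{for all }t.$$
*In particular $s_t\ge s_b-\gamma$. If $s_0\in\mathcal E$, then $|s_t-s_0|\le\gamma$.*

For $s_0\in\mathcal E$, the sharpness is frozen for a whole interval of forces. Any single invariant measure of $f_{s_0}$, including a physical one, predicts zero velocity for at most one force.

The proof of (c) has three steps.

**Step 1 (Windows).** On each side of a chaotic parameter, attracting cycles approximate every invariant measure on the attractor (Lemma 2).

**Step 2 (Capture).** Crossing a fixed window takes order $1/\epsilon$ steps. The noise brings the trajectory to the window's cycle in a small fraction of that time (Lemma 4).

**Step 3 (Barriers).** A window therefore cannot be crossed against the velocity of its cycle (Lemma 5). We place a window that imitates the fixed point below the initialization, and one that imitates the 2-cycle above it.

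### 3.3 Freezing in Wide and Deep Models

The argument uses little about the degree-4 objective. Fix a nontrivial family $(f_u)$ and $\lambda\in(0,\infty)^n$. Let the slow variable $w$ range over a compact convex set $\mathcal W\subset\mathbb R^k$, and call its first coordinate $s$. Assume that $\lambda_is\in\mathcal U$ on $\mathcal W$. Assume also that a compact interval $I$, interior to the domains of the maps $f_{\lambda_is}$, is mapped into $\operatorname{int}I$ by each of them.

**Definition 3 (Slow–Fast System).** The state $(d_t,w_t)\in I^n\times\mathcal W$ evolves by
$$d^i_{t+1}=f_{\lambda_is_t}(d_t^i)+R^i(d_t,w_t,\xi_t),\qquad w_{t+1}=w_t+\epsilon\Big[\sum_{i=1}^nG_i(d_t^i,w_t)+R^0(d_t,w_t,\xi_t)\Big].$$
The $\xi_t$ are independent and uniform on $[-\sigma,\sigma]^n$. The functions $G_i$ are fixed and $C^1$. The remainders are $C^1$ and may depend on $\epsilon,\sigma$. With $\delta=\epsilon+\sigma$ and a constant $K$, they satisfy
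$$|R|+|\partial_dR|+|\partial_wR|\le K\delta,\qquad|\partial_\xi R|\le K,$$
$$\partial_{\xi^i}R^i\ge1/K,\qquad|\partial_{\xi^j}R^i|\le K\delta\quad(1\le i,j\le n,\ j\ne i).$$
These assumptions hold on a neighborhood of $\mathcal W$, and the process is stopped when $w_t$ leaves $\mathcal W$.

Equation (2) is such a system with $n=k=1$.

For $u\in\mathcal U^n$, let $\mathcal M(u)=\prod_i\mathcal M(u_i)$. The velocity of a tuple of measures $\nu$ is
$$v(\nu,w)=\sum_i\int G_i^1(\cdot,w)\,d\nu_i ,$$
where $G_i^1$ is the first component of $G_i$.

**Theorem 3.2 (Freezing).** *Let $u=s_0\lambda$. If $n=1$, assume that $f_u$ is chaotic. If $n\ge2$, assume that $u$ lies outside a Lebesgue null set that depends only on the family. Suppose that $\nu^\pm\in\mathcal M(u)$ satisfy*
$$v(\nu^-,w)<0<v(\nu^+,w)$$
*for all $w$ in a compact set $\mathcal B\subset\mathcal W$. Then for each $\gamma>0$, overwhelmingly $|s_t-s_0|\le\gamma$ until $w_t$ leaves $\mathcal B$. This holds uniformly over the other coordinates of the initial state.*

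By the *slow limit* we mean $\epsilon\to0$, $\sigma\to0$ and $\epsilon\log(1/\sigma)\to0$. The interpolated paths $\tau\mapsto w_{\tau/\epsilon}$ are uniformly Lipschitz, so they have subsequential limits in law.

**Theorem 3.3 (Unanimity).** *Let $n=1$, or let $\lambda$ lie outside a Lebesgue null set. Let $w(\tau)$ be any limit path in the slow limit, from arbitrary initial states. Almost surely, at almost every $\tau$ with $w(\tau)\in\operatorname{int}\mathcal W$ and $\dot s(\tau)\ne0$, each map $f_{\lambda_is(\tau)}$ is hyperbolic or chaotic, and*
$$\dot s(\tau)\,v(\nu,w(\tau))\ge0\qquad\text{for every }\nu\in\mathcal M(s(\tau)\lambda).$$

Our first application uses the unmodified objective, with a step size warm-up in place of the sharpening force. The sharpness still adapts to the step size, but it tracks $2s_0/\eta_t$ instead of $2/\eta_t$.

**Corollary 3.1 (Warm-up).** *Take $A=0$ and $\eta_{t+1}=\eta_t(1+\alpha\eta_t^2)$, and put $s_t=\eta_tx_t^2$ and $\epsilon=\eta_0^2$. Let $s_0\in\mathcal E$, $d_0\in(0,5/4]$ and $0<\alpha<(s_0-1)/s_0^3$. For all $\gamma>0$ and $H>1$, overwhelmingly $|s_t-s_0|\le\gamma$ as long as $\eta_t\le H\eta_0$.*

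For the second application, let $g$ and $h$ be smooth functions and consider
$$\mathcal L(y,\theta)=\tfrac14\sum_{i=1}^n\lambda_i\big(1-g(\theta)y_i^2\big)^2+h(\theta). \tag{5}$$
Here $g$ may be a subnetwork of any depth. Train $y$ with step size $1$ and $\theta$ with step size $\epsilon$, with independent noise in each label. Model (1) takes this form after rescaling, with $g=\theta^2$.

Use the coordinates $d^i=\sqrt g\,y_i$ and $w=(s,\theta)$, where $s=g(\theta)$ is updated by $s'=s+g(\theta')-g(\theta)$. On compact ranges with $0<\lambda_is<s_*$, this is a slow–fast system for the frozen family, and
$$\sum_iG_i^1=-\langle\nabla g,\nabla h\rangle+\frac{|\nabla g|^2}{2s}\sum_i\lambda_i(d^i)^2\big(1-(d^i)^2\big). \tag{6}$$

**Corollary 3.2 (Constrained Flow Above the Edge).** *In (5), let $n=\lambda_1=1$, $g(\theta_0)=s_0\in\mathcal E$ and $d_0\in(0,5/4]$. Let $\bar\theta$ solve*
$$\dot{\bar\theta}=-\nabla h+\frac{\langle\nabla g,\nabla h\rangle}{|\nabla g|^2}\nabla g,\qquad\bar\theta(0)=\theta_0,$$
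*on $[0,T]$. Suppose that along this solution $\nabla g\neq0$ and*
$$0<-\frac{\langle\nabla g,\nabla h\rangle}{|\nabla g|^2}<\frac{s_0-1}{4s_0^3}.$$
*Then in the slow limit $\theta_{\lfloor\tau/\epsilon\rfloor}\to\bar\theta(\tau)$, uniformly on $[0,T]$ in probability.*

In this sense every level in $\mathcal E$ acts as an edge of stability.

## 4 The Frozen State and the Role of Noise

**The frozen state.** Let $s_0\in\mathcal E$ and $0<A<A_b$. Sum (2) over $1/\epsilon$ steps and use (3), whose last term telescopes. Since $s_t$ does not move in the slow limit, the time average of $\phi(d_t)$ tends to $A/s_0$. The iterates therefore spend all but an $O(A)$ fraction of their time in any fixed neighborhood of the valley floor, although the floor is linearly unstable.

**The noise condition cannot be dropped.** In Corollary 3.1, take $d_0=1$ and $\sigma\le e^{-b/\epsilon}$ for a fixed $b>0$. The line $d=1$ is invariant without noise, so $|d_t-1|\le C^t\sigma$. For a number of steps proportional to $b/\epsilon$, the trajectory stays on the floor, and $s_t$ grows by an amount independent of $\epsilon$. Thus Theorem 3.2, which is uniform over initial states, needs $\beta\to0$ as $\gamma\to0$.

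The same example works at a parameter where the 2-cycle is attracting and has negative velocity. So Theorem 3.3 fails without the condition $\epsilon\log(1/\sigma)\to0$.

**The order of limits.** The force is fixed before $\eta$ and $\sigma$ are made small. A weaker force requires a cycle that stays longer near $d=1$, and hence a narrower window. Our constants are not explicit, and we make no claim about the size of the effect at practical step sizes.

## 5 Discussion and Conclusion

In the degree-4 model, sharpness concentration survives weak sharpening below $s_b$ and fails between $s_b$ and $s_*$. Where the oscillation is chaotic, the extreme oscillation patterns can stop the sharpness, whatever the typical pattern does.

Three questions remain open. We do not treat typical trajectories of exactly noiseless gradient descent. We do not determine the speed when all invariant measures agree on a direction. Finally, our fast coordinates interact only weakly. Strongly coupled oscillations can have coexisting attractors, and a single window need not then capture the trajectory.

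## A Proofs

A tuple $u\in\mathcal U^n$ is called hyperbolic if every $f_{u_i}$ is. We then write $\mu_u=(\mu_{u_i})_i$. A *$\rho$-pseudo-orbit* of $f$ is a sequence with $|d_{t+1}-f(d_t)|\le\rho$. Vector norms are maximum norms.

### A.1 Windows That Imitate a Given Measure

**Lemma 2.** *Let $f_{u_0}$ be hyperbolic or chaotic, and let $\nu\in\mathcal M(u_0)$. On each side of $u_0$ there are hyperbolic parameters $u\to u_0$ with $\mu_u\to\nu$.*

*Proof.* The hyperbolic case follows from the continuity of an attracting cycle. In the chaotic case, (F3) lets us assume that $\nu$ is uniform on a repelling cycle through a point $p\in\operatorname{int}J$. Let $\pi$ be twice its period.

Choose an interval $V\subset J$ around $p$ and an interval $Y$ around $u_0$ such that, for $u\in Y$, the map $f_u^\pi$ has an increasing, uniformly contracting inverse branch $b_u:V\to V$. Its fixed point $p(u)$ continues $p$.

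Since $f_{u_0}$ is chaotic, there is an integer $l$ such that each side of $p$ in $V$ contains points $y,y'$ with
$$f_u^l(y)<c_u<f_u^l(y') \tag{7}$$
at $u=u_0$. Shrink $Y$ so that (7) persists and these points stay on their side of $p(u)$.

*The critical orbit can be made to hit $p(u)$.* By (F2), choose a hyperbolic $u'\in Y$ on the desired side of $u_0$. Let $m$ be the period of its attracting cycle, and let $L_u$ be the closed interval between $c_u$ and $f_u^m(c_u)$.

By (F1), $L_{u'}$ lies in one component of the immediate basin. So no iterate of $L_{u'}$ contains the repelling point $p(u')$. On the other hand, $L_{u_0}$ is nondegenerate, because $c_{u_0}$ is not periodic. So $f_{u_0}^r(L_{u_0})\supset J$ for some $r$.

The interval $f_u^r(L_u)$ varies continuously with $u$. Moving from $u_0$ to $u'$, let $u_1$ be the first parameter at which $p(u)$ is one of its endpoints. Every endpoint has the form $f_u^j(c_u)$ with $j\le m+r$. Along some sequence of parameters that approach $u_1$ from the side of $u_0$, the relevant endpoint has a constant index $j$. Thus
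$$f_{u_1}^j(c_{u_1})=p(u_1),\qquad f_{u_2}^j(c_{u_2})\ne p(u_2)$$
for some $u_2$ strictly between $u_0$ and $u_1$.

*Closing the orbit.* Take $y,y'$ on the side of $p(u_2)$ where $f_{u_2}^j(c_{u_2})$ lies. For large $N$, as $u$ goes from $u_1$ to $u_2$, the point $f_u^j(c_u)$ passes both $b_u^N(y)$ and $b_u^N(y')$. On some parameter subinterval it goes from one of them to the other while staying between them.

By (7), the function $f_u^{j+N\pi+l}(c_u)-c_u$ has opposite signs at the ends of this subinterval. At a zero $u_N$, the critical point is periodic, so $f_{u_N}$ is hyperbolic.

The first $j+N\pi+l$ iterates of $c_{u_N}$ form a whole number of periods. For any given accuracy, all but a bounded number of them follow the cycle of $p(u_N)$ to that accuracy. So for large $N$, the measure $\mu_{u_N}$ is arbitrarily close to the uniform measure on that cycle. Shrinking $Y$ finishes the proof. ∎

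Call $u\in\mathcal U^n$ *admissible* if each $f_{u_i}$ is hyperbolic or chaotic, and every $\nu\in\mathcal M(u)$ is a limit of $\mu_{r_ju}$ along hyperbolic tuples $r_ju$, both for some $r_j\downarrow1$ and for some $r_j\uparrow1$.

**Lemma 3.** *For $n=1$, every hyperbolic or chaotic parameter is admissible. For every $n$, almost every tuple is admissible.*

*Proof.* The first claim is Lemma 2.

For the second, fix sets $\mathcal N_1,\dots,\mathcal N_n$ from a countable base of the weak topology. Let $O_i$ be the open set of hyperbolic parameters $u$ with $\mu_u\in\mathcal N_i$. Let $E_i$ be the Borel set of points that $O_i$ approaches from both sides.

We show by induction on $n$ that for almost every $u\in\prod_iE_i$ there are $r_j\downarrow1$ with $r_ju\in\prod_iO_i$. The case $n=1$ is the definition of $E_1$.

Suppose that $r_j$ works for $(u_1,\dots,u_{n-1})$. The functions $\mathbf 1_{E_n}(r_j\,\cdot)$ converge to $\mathbf 1_{E_n}$ locally in $L^1$. So for almost every $u_n\in E_n$, we have $r_ju_n\in E_n\subset\overline{O_n}$ for infinitely many $j$. Since the other $O_i$ are open, small changes to these $r_j$ put $r_ju$ in $\prod_iO_i$. The set of tuples that fail is Borel, so Fubini's theorem completes the induction.

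The argument for $r_j\uparrow1$ is the same. Discard the countably many null sets obtained in this way, together with the null set from (F2). For a remaining tuple $u$, Lemma 2 gives $u_i\in E_i$ whenever $\mathcal N_i$ meets $\mathcal M(u_i)$. Hence $u$ is admissible. ∎

### A.2 Capture by a Window

**Lemma 4.** *Let $\hat s\lambda$ be hyperbolic and let $\kappa>0$. There are $\rho,c_1,C>0$ with the following property. Suppose that $\delta\le\rho$, $|s_0-\hat s|\le\rho$ and $m\le\rho/\epsilon$. Then with probability at least $1-C\sigma^{-n}e^{-c_1m}$, each $d_t^i$ follows the attracting cycle of $f_{\lambda_i\hat s}$ within distance $\kappa$ for $m\le t\le\rho/\epsilon$.*

*Proof.* Write $f_i=f_{\lambda_i\hat s}$. Up to time $\rho/\epsilon$, the sequence $d_t^i$ is an $O(\rho)$-pseudo-orbit of $f_i$. We choose $\rho$ last.

*Step 1: the frozen maps.* Let $T_i$ be a union of closed intervals of length at most $\kappa$, one around each point of the attracting cycle. Choose them so that each is mapped into the interior of the next, and so that $(f_i^q)'\to0$ uniformly on $T_i$.

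Let $B_i$ be an open set that contains the critical point and the cycle, with closure in the basin. There is $q_0$ such that, for small $\rho$, a pseudo-orbit that visits $B_i$ lies in $T_i$ from $q_0$ steps later on.

Let $S_{i,q}$ be the compact set of points of $I$ that avoid $B_i$ for $q$ steps. We claim that for large $q$, it is covered by finitely many open intervals $Y_{i,a}$ with
$$|(f_i^q)'|\ge D_{i,a}\ \text{ on }Y_{i,a},\qquad\sum_aD_{i,a}^{-1}\le\tfrac14. \tag{8}$$

Take a smaller open set $B_i'$ of the same kind, with closure in $B_i$. The expansion in (F1) gives bounded distortion for orbits that avoid $B_i'$. So each point of $S_{i,q}$ has a neighborhood that avoids $B_i'$ for $q$ steps and that $f_i^q$ maps, with bounded distortion, onto an interval of fixed length. The constants do not depend on $q$.

Choose a finite subcover of multiplicity at most two. Then $\sum_aD_{i,a}^{-1}$ is at most a constant times the measure of the points that avoid $B_i'$ for $q$ steps. This measure tends to zero by (F1), which proves (8).

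Fix such a $q$, large enough that also $|(f_i^q)'|\le1$ on $T_i$. By compactness, for small $\rho$, a pseudo-orbit that avoids $B_i$ for $q$ steps starts in some $Y_{i,a}$.

*Step 2: a volume estimate.* Let $U$ be a nonempty set of coordinates, and suppose that $d_0^i\in T_i$ for all $i\notin U$. We show that
$$\mathbb P\big(d_t^i\notin B_i\text{ for all }i\in U\text{ and }1\le t\le Nq\big)\le C\sigma^{-n}2^{-N}. \tag{9}$$

Condition on all the noise except $\zeta=(\xi_0^i)_{i\in U}$, and put $t_j=1+jq$. Fix indices $a(i,j)$. Let $Z$ be the set of $\zeta$ for which $d^i_{t_j}\in Y_{i,a(i,j)}$ for all $i\in U$ and $j<N$.

For two points of $Z$, let $\Delta$ denote the difference between their trajectories, and set
$$\alpha_j=\max_{i\in U}|\Delta d^i_{t_j}|,\qquad\omega_j=\max\Big\{\max_{i\notin U}|\Delta d^i_{t_j}|,\ |\Delta w_{t_j}|/\sqrt\rho\Big\}.$$
Definition 3 gives $\alpha_0\ge|\Delta\zeta|/(2K)$ and $\omega_0=O(\sqrt\rho\,|\Delta\zeta|)$. So $\omega_0\le\alpha_0$.

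The fast component of the $q$-step update has derivative $\operatorname{diag}((f_i^q)')+O(\rho)$ in $d$, and $O(1)$ in $w$. The slow component differs from $w$ by a map with derivative $O(\epsilon)$. If $\omega_j\le\alpha_j$, it follows that
$$\Delta d^i_{t_{j+1}}=\Delta f_i^q(d^i_{t_j})+O(\sqrt\rho\,\alpha_j),\qquad\Delta w_{t_{j+1}}=\Delta w_{t_j}+O(\rho\,\alpha_j).$$

For $i\notin U$, both trajectories lie in the same interval of $T_i$, so $\omega_{j+1}\le2\alpha_j$. For $i\in U$, we have $D_{i,a}\ge4$. Hence
$$\alpha_{j+1}\ge\tfrac12\max_{i\in U}|\Delta f_i^q(d^i_{t_j})|\ge2\alpha_j\ge\omega_{j+1}. \tag{10}$$
By induction, (10) holds for all $j<N$.

Let $Z_j\subset\mathbb R^U$ be the set of values of $(d^i_{t_j})_{i\in U}$ for $\zeta\in Z$. By (10), the coordinatewise image of $Z_j$ under $(f_i^q)_{i\in U}$ is a 2-Lipschitz image of $Z_{j+1}$. Therefore
$$\operatorname{Leb}(Z_j)\le\operatorname{Leb}(Z_{j+1})\prod_{i\in U}\frac2{D_{i,a(i,j)}} .$$
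Moreover $Z$ is a $2K$-Lipschitz image of $Z_0$, and $Z_N\subset I^U$. Multiply these bounds, sum over the indices using (8), and divide by $(2\sigma)^{|U|}$. This gives (9).

*Step 3: all coordinates.* Let $U_t$ be the set of coordinates that have not visited their set $B_i$ by time $t$. Split $[0,m-q_0]$ into $n$ nearly equal periods.

If $U_{m-q_0}$ is nonempty, then $U_t$ has shrunk at most $n-1$ times. So it is constant during one of the periods. Apply (9) conditionally, starting $q_0$ steps into that period. A union bound over the periods gives probability at most $C\sigma^{-n}e^{-c_1m}$.

If $U_{m-q_0}$ is empty, every coordinate lies in $T_i$ from time $m$ on. ∎

Step 2 also applies when $n=1$ and $V$ is a small interval around a repelling fixed point, with a single interval $Y$ in (8). For $s_0$ near $\hat s$ and $m\le\rho/\epsilon$, it gives
$$\mathbb P(d_t\in V\text{ for }1\le t\le m)\le C\sigma^{-1}e^{-c_1m}. \tag{11}$$
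This bound does not require the frozen map to be hyperbolic.

### A.3 Windows Are Barriers

**Lemma 5.** *Let $\hat s\lambda$ be hyperbolic, and suppose that $v(\mu_{\hat s\lambda},w)<0$ on a compact set $\mathcal B\subset\mathcal W$. For each $\gamma>0$, overwhelmingly there are no times $t_1<t_2$ with*
$$s_{t_1}\le\hat s,\qquad s_{t_2}\ge\hat s+\gamma,\qquad w_t\in\mathcal B\ \text{ for }t_1\le t\le t_2 .$$
*This holds uniformly over initial states. If the velocity is positive, the same holds for downward crossings.*

*Proof.* Let the velocity be at most $-v_0<0$ on $\mathcal B$. Choose a small $\kappa$, take $\rho$ from Lemma 4, and choose a small $\ell\le\rho$. Put $M=\lfloor\ell/\epsilon\rfloor$ and $m=\lfloor\kappa M\rfloor$.

Suppose that $w_t\in\mathcal B$ and $|s_t-\hat s|\le\rho$. Except with conditional probability $C\sigma^{-n}e^{-c_1m}$, the fast coordinates follow their cycles from time $t+m$ to time $t+M$. In that case
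$$s_{t+M}-s_t\le\ell\big(-v_0+O(\kappa+\ell+\delta)\big)+O(\epsilon)<0. \tag{12}$$
For small $\beta$, a union bound shows that overwhelmingly (12) holds at all such times $t$.

Suppose there is a crossing. Let $t$ be the last time in $[t_1,t_2]$ with $s_t\le\hat s$. Then $|s_t-\hat s|=O(\epsilon)$. If $\ell$ is small compared with $\gamma$, then also $t+M<t_2$. Now (12) gives $s_{t+M}<\hat s$, which contradicts the choice of $t$. ∎

### A.4 Proofs for Section 3.3

**Proof of Theorem 3.2.** By Lemma 3, we may assume that $s_0\lambda$ is admissible. Choose $\hat s\in(s_0,s_0+\gamma/2)$ such that $\hat s\lambda$ is hyperbolic and $\mu_{\hat s\lambda}$ is close to $\nu^-$. Since $\mathcal B$ is compact, its velocity is negative throughout $\mathcal B$. Lemma 5, with margin $\gamma/2$, prevents $s_t$ from exceeding $s_0+\gamma$.

A window below $s_0$ that approximates $\nu^+$ gives the lower bound. ∎

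**Proof of Theorem 3.3.** By Lemma 3 and Fubini's theorem, for almost every $\lambda$ the tuple $s\lambda$ is admissible for almost every $s$. For $n=1$ this holds for every $\lambda$. A Lipschitz function has zero derivative almost everywhere on the preimage of a null set. So it suffices to treat times at which $s(\tau)\lambda$ is admissible.

Consider a rational $\hat s$ with $\hat s\lambda$ hyperbolic, a rational $\gamma>0$, and a closed rational ball $\mathcal B\subset\mathcal W$ on which $v(\mu_{\hat s\lambda},\cdot)<0$. On a bounded time interval, the paths that go from below $\hat s$ to above $\hat s+\gamma$ inside $\operatorname{int}\mathcal B$ form an open set. By Lemma 5 and the portmanteau theorem, this set has probability zero in the limit. Almost surely, none of these countably many crossings occurs.

Suppose that $\dot s(\tau)>0$ and $v(\nu,w(\tau))<0$ for some $\nu\in\mathcal M(s(\tau)\lambda)$. Choose a rational ball $\mathcal B$, with $w(\tau)$ in its interior, on which $v(\nu,\cdot)<0$.

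Admissibility gives $\hat s_j\downarrow s(\tau)$ with $\hat s_j\lambda$ hyperbolic and $\mu_{\hat s_j\lambda}\to\nu$. Attracting cycles persist, so we can take the $\hat s_j$ rational. For large $j$, the velocity of $\mu_{\hat s_j\lambda}$ is negative on $\mathcal B$, and the path crosses $\hat s_j$ upward inside $\operatorname{int}\mathcal B$. This is a contradiction. The case $\dot s(\tau)<0$ is symmetric. ∎

**Proof of Corollary 3.1.** Take $w=(s,z)$ with $z=\eta_t/\eta_0$. This is a slow–fast system with
$$G=\big(z^2[\alpha s+2d^2(1-d^2)],\ \alpha z^3\big).$$
The fixed point of $f_{s_0}$ has velocity $z^2\alpha s$. Its 2-cycle has velocity $z^2[\alpha s-(s_0-1)/s_0^2]$. These have opposite signs for $s$ near $s_0$ and $1\le z\le H$. Apply Lemma 1 and Theorem 3.2. ∎

**Proof of Corollary 3.2.** By (3) and (6), at $s=s_0$ the fixed point and the 2-cycle have velocities
$$-\langle\nabla g,\nabla h\rangle\qquad\text{and}\qquad-\langle\nabla g,\nabla h\rangle-|\nabla g|^2\frac{s_0-1}{4s_0^3}.$$
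By assumption, they have opposite signs on a compact neighborhood $\mathcal B$ of $\{s_0\}\times\bar\theta([0,T])$. By Lemma 1 and Theorem 3.2, every limit path has $g(\theta)=s_0$ until it leaves $\mathcal B$.

Each increment of $\theta$ equals $-\epsilon\nabla h$ plus a bounded multiple of $\epsilon\nabla g$. So a limit path satisfies $\dot\theta=-\nabla h+b(\tau)\nabla g$ for some bounded function $b$. The constraint $g(\theta)=s_0$ forces $b=\langle\nabla g,\nabla h\rangle/|\nabla g|^2$. By uniqueness the path is $\bar\theta$, which stays in the interior of $\mathcal B$. ∎

### A.5 Proof of Theorem 3.1

We may decrease $\gamma$. We take $\mathcal W=[1/2,s_1]$, with $s_1<s_*$ above all the parameters used, and the interval $I$ from Section 2.2.

**Part (c).** By Lemma 1, $\underline s$ and $\overline s$ are well defined and $\overline s<s_*$. Choose $s^-,s^+\in\mathcal E$ with
$$\underline s-\gamma/3<s^-\le s_0\le s^+<\overline s+\gamma/3 .$$

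By Lemma 2 and (4), there is a hyperbolic parameter in $(s^--\gamma/3,s^-)$ whose cycle has velocity close to $A>0$.

By Lemmas 1 and 2, there is also one in $(s^+,s^++\gamma/3)$ whose cycle has velocity close to $A-(s^+-1)/(s^+)^2$. This is at most $A-A_b<0$, because $(s-1)/s^2$ increases on $(1,2)$.

Apply Lemma 5 to both windows, with margin $\gamma/3$.

**Part (b).** Assume that $A\le1$, $\gamma<1/2$ and $1+\gamma\le s_0$. Fix $\hat s\in[1+\gamma/2,s_0]$, and write $f,c,e$ for $f_{\hat s},c_{\hat s},e_{\hat s}$.

Since $\hat s<s_b$, we have $f^2(c)>e$. Choose $b'$ slightly above $f(c)$, and choose $a'$ with $e<a'<\min\{c,f(b')\}$. Then $L=[a',b']$ is mapped into its interior, and every orbit from $I$ enters that interior in bounded time.

The only preimage of $1$ in $L$ is the repelling point $1$ itself. So for a small open interval $V$ centered at $1$, the set $L\setminus V$ is also mapped into its interior. On that set, $\phi\ge\phi_0>0$. These properties persist for pseudo-orbits. By compactness, we can choose $\phi_0$ and the constants in (11) uniformly in $\hat s$ and in $A\le1$.

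Let $M=\lfloor\ell/\epsilon\rfloor$ with $\ell$ small. By (11), overwhelmingly every block of $M$ steps that starts with $s_t\in[1+\gamma/2,s_0]$ spends its second half in the corresponding set $L\setminus V$. For $A<A_0:=\min\{1,\phi_0/4\}$, equations (2) and (3) then give
$$s_{t+M}-s_t\le\ell\big(A-\phi_0/2+O(\ell+\delta)\big)+O(\epsilon)\le-\ell\phi_0/8 .$$

Take $\ell$ so small that $s$ changes by at most $\gamma/4$ within a block. After a bounded number of blocks, the sequence $s_{jM}$ falls below $1+\gamma/2$. From then on it stays below $1+3\gamma/4$, and so $s_t\le1+\gamma$.

For the lower bound, take $\hat s=1-\gamma/2$. There the fixed point is attracting and has velocity $A>0$. Lemma 5 gives $s_t\ge1-\gamma$.

**Part (a).** When $A=0$, update (1) gives the exact identity
$$x_{t+1}^2-y_{t+1}^2=(x_t^2-y_t^2)(1-\epsilon d_t^2r_t^2).$$
So $\eta(x_t^2-y_t^2)=s_t+O(\epsilon)$ never increases.

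Fix a small interval $V$ around $1$ on which $|f_s'|>1$ for all $s\in[1+\gamma,s_1]$. For small $\sigma$, each step with $d_t\notin V$ lowers $\eta(x_t^2-y_t^2)$ by at least $\epsilon/C$. By (11) and compactness, overwhelmingly no stay in $V$ lasts $1/\epsilon$ steps while $s_t\ge1+\gamma$. Therefore $s_t$ falls to $1+\gamma$ within $C\epsilon^{-2}=C\eta^{-4}$ steps. ∎
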